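\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ac}{\mathcal{A}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Inf}{\operatorname{Inf}}

\title{The exact approximation threshold of the preordering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum value preordering problem is known to admit a $4$-approximation.
We show that the right factor is $\gamma = 2 - 2\min_{t>0}(\sin t)/t = 2.43446\ldots$.
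On the algorithmic side, we round the canonical linear program relaxation to a $(\gamma+\varepsilon)$-approximate solution in deterministic polynomial time.
On the side of hardness, we show that the integrality gap of this relaxation equals $\gamma$ and that, assuming the Unique Games Conjecture, every smaller factor is NP-hard to achieve.
The rounding rests on an explicit mixture of autocorrelations that attains Leech's bound from the theory of difference bases, which no single autocorrelation attains.
The partial ordering problem has the same threshold.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Suppose that every ordered pair of elements of a finite set carries a positive or negative value, for instance because one account of a social network does or does not follow another.
We wish to summarize these data by a transitive relation.
A preorder does so by grouping the elements into clusters and ordering the clusters partially.
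The search for the best such summary is the following problem.

\begin{definition}[\citealp{wakabayashi}]
\label{def:problem}
An instance of the \emph{(maximum value) preordering problem} is a finite set $V$ with a number $c_{ij}$ for each ordered pair of distinct $i,j \in V$.
The task is to maximize $\sum_{i \neq j,\; i \lesssim j} c_{ij}$ over all preorders $\lesssim$ on $V$.
The \emph{partial ordering problem} is the same task over all partial orders.
\end{definition}

\citet{irmai} obtain a $4$-approximation from a directed cut of the pairs of positive value.
Such a solution places the elements on two levels.
We use many levels, and let a linear program (LP) prescribe how far apart two elements must lie in order to be related.
Since values can be negative, it is not enough to relate each pair with a sufficiently high probability.
The probability has to be proportional to the LP variable of the pair.

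In this article, we determine the best constant of proportionality.
It is $1/\gamma = 0.41076\ldots$, where
\begin{equation}\label{eq:gamma}
    \gamma = 2 - 2\min_{t>0}\frac{\sin t}{t} = 2.43446\ldots \enspace .
\end{equation}
This improves the approximation factor from $4$ to $\gamma+\varepsilon$.
The algorithm solves one LP, so its running time is polynomial but no longer linear.
We also show that $\gamma$ is the exact integrality gap of the LP and, assuming the Unique Games Conjecture, the exact threshold of polynomial-time approximability.

\section{Related work}
\label{sec:related-work}

The preordering problem is NP-hard \citep{wakabayashi}, and it remains so if all values are $\pm1$ \citep{weller}.
The best published approximation factor we know of is the factor $4$ of \citet{irmai}.
Partial optimality conditions are developed by \citet{stein}.
Directed cuts are used earlier by \citet{chakraborty} to find a transitive subgraph with a quarter of the arcs of a digraph.
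They also show that this fraction cannot be increased.
A better factor therefore requires a stronger upper bound than the sum of the positive values.

The number $\gamma$ is the lower bound of \citet{leech}, refining \citet{redei}, on the asymptotic ratio $|D|^2/n$ for sets $D$ of integers whose differences cover $1,\dots,n$.
\citet{barnard} prove the corresponding inequality for autocorrelations, and \citet{chen} improve the lower bound on its optimal constant.
\citet{bernshteyn} show that Leech's bound is not sharp, by proving that no probability measure has the autocorrelation required for equality.
We show that a \emph{mixture} of measures does.
That every measure in such a mixture must have a vanishing Fourier coefficient is the equality case of Leech's argument.

Our hardness result assumes the Unique Games Conjecture of \citet{khot}.
A proof of this conjecture has been released as a preprint \citep{openai}; with it, the result is plain NP-hardness.
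LP integrality gaps are turned into unique games hardness by \citet{kumar} for covering and packing problems and by \citet{chekuri} for directed multicut.
Our test on random subcubes follows \citet{bansal}.
Its cyclic shifts follow \citet{svensson} and \citet{lee}, and its analysis uses a theorem of \citet{moo}.
In addition, we use the extension theorem of \citet{kallenberg} for random arrays, the shifting argument of \citet{motzkin}, the hemisphere argument of \citet{horn}, the pseudorandomness of inner products \citep{chor}, and the weak regularity argument of \citet{frieze}.

\section{Preordering problem}
\label{sec:problem}

As in \citet{irmai}, let $V_2$ and $V_3$ be the sets of pairs and triples of distinct elements of $V$, and consider the LP
\begin{align}
    \max \quad & \sum_{ij \in V_2} c_{ij}x_{ij} \label{eq:objective}\\
    \text{subject to} \quad & 0 \leq x_{ij} \leq 1 && \forall\; ij \in V_2 \label{eq:box}\\
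    & x_{ij} + x_{jk} - x_{ik} \leq 1 && \forall\; ijk \in V_3 \enspace . \label{eq:triangle}
\end{align}
Its integral points correspond to the preorders on $V$.
We write $\LP(c)$ for its optimal value, $\OPT(c)$ for the value of an optimal preorder, and $B(c)$ for the sum of the positive values.
Setting $x_{ij} = 1/2$ if $c_{ij}>0$ and $x_{ij} = 0$ otherwise shows that $B(c) \leq 2\LP(c)$.
In algorithmic statements, $c$ is rational.
We abbreviate $[n] = \{1,\dots,n\}$ and $t_+ = \max\{t,0\}$.

\begin{theorem}[\citealp{irmai}]
A preorder of value at least $B(c)/4 \geq \OPT(c)/4$ can be computed in time $O(|V|^2)$.
\end{theorem}

The minimum in \eqref{eq:gamma} is attained at the smallest positive solution $L = 4.493409458\ldots$ of $\tan L = L$.
Thus,
\begin{equation}\label{eq:L}
    \sin L = L\cos L \qquad\text{and}\qquad \gamma = 2 - 2\cos L \enspace .
\end{equation}

\begin{theorem}\label{thm:main}
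Let $0<\varepsilon<1$ be fixed.
\begin{enumerate}
    \item[(a)] Every instance satisfies $\LP(c) \leq \gamma \OPT(c)$, and no smaller constant has this property.
    \item[(b)] A partial order of value at least $\LP(c)/(\gamma+\varepsilon)$ can be computed deterministically from an optimal solution to the LP with $O(|V|^2)$ arithmetic operations.
    \item[(c)] Assuming the Unique Games Conjecture, it is NP-hard to approximate the preordering problem within the factor $\gamma - \varepsilon$. The same holds for the partial ordering problem.
\end{enumerate}
\end{theorem}

Section~\ref{sec:algorithms} establishes the inequality in (a) and the algorithm in (b).
Section~\ref{sec:hardness} establishes the remaining statements.

\section{Algorithms}
\label{sec:algorithms}

In this section, we first describe the rounding and then construct the distribution it samples from.

\subsection{Rounding by random heights}
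\label{sec:rounding}

\begin{theorem}\label{thm:heights}
There is a random probability measure $\nu$ on $[0,1]$ with the following property.
If $X$ and $X'$ are, conditionally on $\nu$, independent samples from $\nu$, then
\[
    \Pr[X' - X > d] = \frac{1-d}{\gamma} \qquad \forall\; d \in [0,1] \enspace .
\]
\end{theorem}

We prove this in Section~\ref{sec:heights}.
Given a feasible point $x$ of the LP, draw $\nu$ once, draw a \emph{height} $h_i$ from $\nu$ independently for each $i \in V$, and define
\begin{equation}\label{eq:rounding}
    i \prec j \quad\Longleftrightarrow\quad h_j - h_i > 1 - x_{ij} \enspace .
\end{equation}

\begin{lemma}\label{lem:rounding}
The relation $\prec$ is a strict partial order, and $\Pr[i \prec j] = x_{ij}/\gamma$ for all $ij \in V_2$.
In particular, $\LP(c) \leq \gamma\OPT(c)$.
\end{lemma}

\begin{proof}
Heights increase strictly along $\prec$, so there are no cycles.
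If $i \prec j \prec k$, then $h_k - h_i > 2 - x_{ij} - x_{jk} \geq 1 - x_{ik}$ by \eqref{eq:triangle}, so $i \prec k$.
The probability is given by Theorem~\ref{thm:heights}.
For an optimal $x$, the expected value of $\prec$ is $\LP(c)/\gamma$.
\end{proof}

The deterministic algorithm of Theorem~\ref{thm:main}(b) uses only the existence of $\nu$.
It discretizes the heights and tries a constant number of distributions; see Appendix~\ref{sec:derandomization}.

\subsection{The distribution of the heights}
\label{sec:heights}

The \emph{autocorrelation} $\ac(\mu)$ of a finite signed measure $\mu$ on $[0,L]$ is the image of $\mu\otimes\mu$ under $(t,t') \mapsto t'-t$.
It is symmetric about $0$.
Call $\mu$ \emph{balanced} if $\int e^{\mathrm{i}t}\,d\mu(t) = 0$.
In this case, both $e^{\mathrm{i}(t'-t)}$ and $(t'-t)e^{\mathrm{i}(t'-t)}$ integrate to zero against $\mu\otimes\mu$.
Hence,
\begin{equation}\label{eq:balanced}
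    \ac(\mu)(\{0\}) = -2\int_{(0,L]}\cos t\;d\ac(\mu)
    \qquad\text{and}\qquad
    \int_{(0,L]} t\sin t\;d\ac(\mu) = 0 \enspace .
\end{equation}
A \emph{mixture} is a finite measure $\Pi$ on the set of non-negative balanced measures on $[0,L]$.
It has the \emph{profile} $f \in L^1(0,L)$ if $\int\ac(\mu)\,d\Pi(\mu)$ has the density $f$ on $(0,L]$.
Sums and positive multiples of profiles are profiles.

Our goal is a constant profile.
We obtain it from three building blocks and a random perturbation of the first.
Let
\[
    \ell = L-\pi \approx 1.351817 \qquad\text{and}\qquad A = 1-\cos L-L\sin L \approx 5.603339 \enspace ,
\]
and let $\delta_t$ denote the unit mass at $t$.

\paragraph{A ramp.}
Let $\mu_1$ be the sum of $A\delta_0$ and the measure with density $t$ on $[0,L]$.
It is balanced because $\int_0^L t\cos t\,dt = -A$ and, by \eqref{eq:L}, $\int_0^L t\sin t\,dt = 0$.
Its profile is $f_1(t) = At+\int_0^{L-t}s(s+t)\,ds$.
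We aim at the constant $f_1(L) = AL$, so what is missing is
\[
    r(t) := AL - f_1(t) = AL-\frac{L^3}{3}+\Big(\frac{L^2}{2}-A\Big)t-\frac{t^3}{6} \enspace .
\]

\paragraph{Two opposite intervals.}
The Lebesgue measure on $[0,\ell]\cup[\pi,L]$ is balanced and has the profile
\[
    f_2(t) = 2(\ell-t)_+ + (\ell-|t-\pi|)_+ \enspace .
\]

\paragraph{Three atoms.}
For $u \in [0,\ell]$, let
\[
    \rho(u) = r(\pi+u)-(\ell-u)
    \qquad\text{and}\qquad
    g(u) = \frac{4\rho(u)}{1+(\pi-u)\cot u} \enspace ,
\]
with $g(0)=0$.
The function $\rho$ is concave, with $\rho(0) \approx 2.5289$ and $\rho(\ell) = 0$.
Hence, $g$ is non-negative, and setting $g = 0$ beyond $\ell$ extends it continuously.
For $0<u<\ell$ and $u<a<\pi$, the measure
\[
    \sin(a-u)\,\delta_0+\sin(u)\,\delta_a+\sin(a)\,\delta_{\pi+u}
\]
is non-negative and balanced.
Its autocorrelation receives the mass $\sin u\,\sin(t-u)$ at each of $t = a$ and $t = \pi+u-a$, and the mass $\sin(a-u)\sin a$ at $\pi+u$.
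We mix these measures with the intensity $g(u)/(2\sin u)\,du\,da$.
Since
\begin{equation}\label{eq:normalizer}
    \int_u^\pi \sin(a-u)\sin a\;da = \frac{\sin u}{2}\big(1+(\pi-u)\cot u\big) \enspace ,
\end{equation}
the resulting profile $f_3$ is given by
\[
    f_3(t) = \int_0^t g(u)\sin(t-u)\,du \quad (0\leq t\leq\pi),
    \qquad
    f_3(\pi+u) = \rho(u) \quad (0<u\leq\ell) \enspace .
\]

\paragraph{The remainder.}
By construction, $C := AL-f_1-f_2-f_3$ vanishes on $(\pi,L]$.
We regard $C$ as a function on $[0,\pi]$.
There, it is continuous and piecewise continuously differentiable.
By \eqref{eq:balanced} and $\int_0^L t\sin t\,dt = 0$,
\begin{equation}\label{eq:moment}
    \int_0^\pi C(t)\,t\sin t\;dt = 0 \enspace .
\end{equation}
The next lemma collects the remaining numerical facts we need.
It is proved in Appendix~\ref{sec:estimates}.

\begin{lemma}\label{lem:estimates}
Let $\kappa(s) = (L-s)^2+(L-2s)_+^2$. Then:
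\begin{enumerate}
    \item[(i)] $C$ is strictly concave on $[0,\pi]$, and $C(\pi)>0$.
    \item[(ii)] $C'(0)<6.5$ and $-\int_0^\pi C(t)\sin t\,dt<1.53$.
    \item[(iii)] $(2.7+s^3)\,\kappa(s)\geq60$ for all $s \in [0,\pi]$.
\end{enumerate}
\end{lemma}

\paragraph{A perturbation.}
The remainder is negative near $0$, so it cannot be supplied by a further building block.
Instead, we concentrate parts of the ramp in atoms.
Let $I$ be an interval with midpoint $m$ and length $s \in (0,\pi)$, and let $\lambda_I$ be the Lebesgue measure on $I$.
Draw $Y \in [0,s/2]$ with density $\cos(y)/\sin(s/2)$, and set
\[
    \xi_I = \frac{\sin(s/2)}{\cos Y}\,(\delta_{m-Y}+\delta_{m+Y}) \enspace .
\]
Then $\E\,\xi_I = \lambda_I$.
Moreover, $e^{\mathrm{i}t}$ has the integral $2\sin(s/2)e^{\mathrm{i}m}$ against both $\xi_I$ and $\lambda_I$.
Thus, $\zeta_I := \xi_I-\lambda_I$ is balanced and has mean zero.
On the positive axis, $\E\,\ac(\zeta_I) = \E\,\ac(\xi_I)-\ac(\lambda_I)$ has the density
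\[
    K_s(t) = \frac{\sin(s/2)}{2\cos(t/2)}-(s-t) \quad (t\leq s),
    \qquad K_s(t) = 0 \quad (t>s) \enspace .
\]
This function is convex on $[0,s]$, and direct calculation gives
\begin{equation}\label{eq:kernel}
    K_s'(0) = 1, \qquad
    \int_0^s K_s(t)\,t\sin t\;dt = 0, \qquad
    \int_0^s K_s(t)\sin t\;dt = 2\sin(s/2)-s \enspace .
\end{equation}

\begin{lemma}\label{lem:decomposition}
There is a function $p\geq0$ on $(0,\pi]$ with $\int_0^\pi p(s)\,ds\leq C'(0)$ and
\begin{equation}\label{eq:decomposition}
    C(t) = \int_t^\pi p(s)K_s(t)\,ds \qquad \forall\; t \in (0,\pi) \enspace .
\end{equation}
\end{lemma}

\begin{proof}
For $t>0$, derivatives are taken from the left.
The linear Volterra equation
\[
    p(t) = C(t)-2\cot(t/2)\,C'(t)+\int_t^\pi p(s)\big(2\cot(t/2)+s-t\big)\,ds
\]
has bounded data on every interval $[t_0,\pi]$ with $t_0>0$.
It therefore has a solution $p$ on $(0,\pi]$ that is locally bounded and left-continuous, with $p(\pi) = C(\pi)>0$.
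Multiply both sides of \eqref{eq:decomposition} by $2\cos(t/2)$.
Both products tend to zero as $t\to\pi$, and the Volterra equation states that their derivatives agree.
Hence, \eqref{eq:decomposition} holds.

Suppose that $p\geq0$ on $(t_0,\pi]$ for some $t_0 \in (0,\pi)$, and let
\[
    C_0(t) = C(t)-\int_{t_0}^\pi p(s)K_s(t)\,ds \enspace .
\]
This function is strictly concave on $[0,t_0]$ and vanishes on $[t_0,\pi)$.
By \eqref{eq:moment} and \eqref{eq:kernel}, we have $\int_0^{t_0}C_0(t)\,t\sin t\,dt = 0$.
Here, Fubini's theorem applies because $K_s(t)\sin t$ is uniformly bounded.
So $C_0$ takes both signs on $[0,t_0)$.
Together with concavity and $C_0(t_0) = 0$, this forces
\begin{equation}\label{eq:slopes}
    C_0'(t_0)<0 \qquad\text{and}\qquad C_0'(0)>0 \enspace .
\end{equation}

For $0<t\leq t_0$, we have $C_0(t) = \int_t^{t_0}p(s)K_s(t)\,ds$, so $C_0'(t_0) = -\frac12\tan(t_0/2)\,p(t_0)$.
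The first inequality in \eqref{eq:slopes} gives $p(t_0)>0$.
By left-continuity, $p$ remains positive slightly to the left of $t_0$.
Thus, the infimum of all admissible $t_0$ is $0$, that is, $p\geq0$ everywhere.
The second inequality now reads $\int_{t_0}^\pi p(s)\,ds<C'(0)$ for every $t_0>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heights}]
On $[0,\pi]$, we have $s-2\sin(s/2)\geq s^3/24-s^5/1920\geq0.0365\,s^3$.
Integrating \eqref{eq:decomposition} against $\sin t$ and using \eqref{eq:kernel} and Lemma~\ref{lem:estimates}(ii) yields $\int_0^\pi s^3p(s)\,ds<1.53/0.0365<42$.
By Lemmas~\ref{lem:estimates} and~\ref{lem:decomposition},
\[
    \int_0^\pi\frac{p(s)}{\kappa(s)}\,ds \;\leq\; \frac{2.7\cdot6.5+42}{60} \;<\; 1 \enspace .
\]
We may therefore define a random measure as follows.
With the density $p(s)/\kappa(s)$, choose a length $s$ and return
\[
    \mu_1+(L-s)\,\zeta_{[L-s,\,L]}+(L-2s)_+\,\zeta_{[L-2s,\,L-s]} \enspace ,
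\]
where the two perturbations are independent, and the second is omitted if $2s\geq L$.
With the remaining probability, return $\mu_1$.

The result is balanced.
It is non-negative because the density of $\mu_1$ is at least $L-s$ on the first interval and at least $L-2s$ on the second.
Given $s$, all cross terms of the autocorrelation have mean zero, so the conditional profile is $f_1+\kappa(s)K_s$.
By \eqref{eq:decomposition}, the overall profile is $f_1+C$.
Adding $f_2$ and $f_3$ and dividing by $AL$, we obtain a mixture $\Pi$ with the constant profile $1$.

By \eqref{eq:balanced}, the measure $\int\ac(\mu)\,d\Pi(\mu)$ is the sum of the Lebesgue measure on $[-L,L]$ and an atom of mass $-2\sin L$ at $0$.
Its total mass is $2L-2\sin L = \gamma L$.
Draw $\mu$ with the density $\mu([0,L])^2/(\gamma L)$ relative to $\Pi$, normalize it, and let $\nu$ be its image under $t\mapsto t/L$.
Then $\Pr[X'-X>d] = (L-Ld)/(\gamma L)$.
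\end{proof}

\begin{remark}
The randomness of $\nu$ is necessary.
For a fixed $\nu$ as in Theorem~\ref{thm:heights}, the image under $t\mapsto e^{\mathrm{i}Lt}$ would solve equation~(3.8) of \citet{bernshteyn}, which they show to have no solution.
\end{remark}

\section{Hardness}
\label{sec:hardness}

In this section, we show that $\gamma$ cannot be lowered.
We first construct a finite template that exhibits the gap $\gamma$.
We then show that preordering can simulate a more flexible problem about paths.
Finally, we combine the template with a unique game to obtain an instance of that problem.

\subsection{A template with gap $\gamma$}
\label{sec:template}

\begin{lemma}\label{lem:cosine}
Let $\prec$ be a strict partial order on $[n]$.
For $i\prec j$, let $\theta_{ij} \in (0,2\pi]$, and suppose that $\theta_{ik}\geq\theta_{ij}+\theta_{jk}$ whenever $i\prec j\prec k$.
Then $\sum_{i\prec j}(1-\cos\theta_{ij})\leq n^2/2$.
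\end{lemma}

\begin{proof}
Let $G_{ij} = G_{ji} = 1-\cos\theta_{ij}$ for $i\prec j$, and let all other entries of $G$ be zero.
It suffices to show that the maximum $M$ of $p^\top Gp$ over probability vectors $p$ is at most $1$.
Suppose that $M>1$, and take a maximizer $p$ of minimal support.
Shifting mass between two incomparable elements changes $p^\top Gp$ linearly.
Hence, the support is a chain, say $1\prec\dots\prec m$ with $m\geq2$.
We restrict $G$ to it.

By optimality, $Gp = M\mathbf1$, and $z^\top Gz\leq0$ for all $z\perp\mathbf1$.
Thus, $\mathbf1\mathbf1^\top-G/M$ is positive semidefinite and annihilates $p$.
It is the Gram matrix of unit vectors $v_1,\dots,v_m$ with $\sum_ip_iv_i = 0$.
Their angles $\varphi_{ij}$ satisfy $1-\cos\varphi_{ij} = (1-\cos\theta_{ij})/M$.
Therefore, $\varphi_{i,i+1}<\theta_{i,i+1}$ and $\varphi_{1m}\leq2\pi-\theta_{1m}$.
The closed spherical polygon $v_1,\dots,v_m,v_1$ thus has length less than $2\pi$.

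Let $a$ and $b$ be points that split the polygon into halves of equal length.
For each $i$, the angles from $v_i$ to $a$ and to $b$ sum to less than $\pi$, so $\langle v_i,a+b\rangle>0$.
This contradicts $\sum_ip_iv_i = 0$.
\end{proof}

For an integer $N\geq2$, let $W(k) = 1-\cos(kL/N)$.
Call an array $(D_{ij})_{1\leq i<j\leq n}$ with entries in $\{0,\dots,N-1\}$ \emph{superadditive} if, for all $i<j<k$,
\begin{equation}\label{eq:superadditive}
    D_{ij}>0 \text{ and } D_{jk}>0 \quad\Longrightarrow\quad D_{ik}\geq D_{ij}+D_{jk} \enspace .
\end{equation}

We use the following theorem of \citet[Theorem~7.15 and Corollary~7.16]{kallenberg}.
Let $(D_{ij})_{i<j}$ be a random array over $\mathbb N$ with values in a finite set, whose law is invariant under all strictly increasing maps of the indices.
Then it extends to a random array $(D_{ij})_{i\neq j}$ whose law is invariant under all permutations of the indices.

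\begin{lemma}\label{lem:pairs}
For all $N$ and $\varepsilon>0$, there are $n$ and a probability distribution $\lambda$ on the pairs $i<j$ in $[n]$ such that $\sum_{i<j}\lambda_{ij}W(D_{ij})<\frac12+\varepsilon$ for every superadditive $D$.
\end{lemma}

\begin{proof}
Suppose not.
By the minimax theorem, there is for every $n$ a random superadditive array on $[n]$ with $\E\,W(D_{ij})\geq\frac12+\varepsilon$ for all $i<j$.
Given $m$, Ramsey's theorem provides, for large $n$, a set of $m$ indices on which any two subarrays of equal size have laws within total variation distance $1/m$.
Relabel these indices by $[m]$ in increasing order, and pass to a subsequential limit in distribution as $m\to\infty$.
The limit is invariant under increasing maps, so Kallenberg's theorem applies.
The extended array satisfies $\E\,W(D_{ij})\geq\frac12+\varepsilon$ for all $i\neq j$.
Almost surely, it satisfies \eqref{eq:superadditive} for all distinct $i,j,k$.

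Suppose that $D_{ij}$ and $D_{ji}$ are both positive.
Then $D_{ik} = 0$ for every third index $k$, since otherwise \eqref{eq:superadditive} gives $D_{ik}>D_{jk}>D_{ik}$.
Hence, $[n]$ contains at most $n$ such ordered pairs $ij$, and the other pairs with $D_{ij}>0$ form a strict partial order.
Lemma~\ref{lem:cosine} with $\theta_{ij} = D_{ij}L/N$ yields $\sum_{i\neq j}W(D_{ij})\leq n^2/2+2n$, where the sum is over $[n]$.
Taking expectations gives $n(n-1)(\frac12+\varepsilon)\leq n^2/2+2n$, which is false for large $n$.
\end{proof}

A \emph{template} consists of integers $n$ and $k_0<N$ and of a rational weight $w_{ijk}$ for all $1\leq i<j\leq n$ and $k \in [N]$.
A triple $ijk$ with $k\leq k_0$ is a \emph{step} and has $w_{ijk}\geq0$.
A triple with $k>k_0$ is a \emph{demand} and has $w_{ijk}\leq0$.
A \emph{route} for the demand $ijk$ is a sequence of steps $i_0i_1k_1,\;i_1i_2k_2,\;\dots,\;i_{r-1}i_rk_r$ with $i_0 = i$, $i_r = j$ and total length $k_1+\dots+k_r\geq k$.
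Every route has at least two steps.
For a set $F$ of steps, let $w(F)$ be the total weight of the steps in $F$ and of the demands that have a route in $F$.

\begin{lemma}\label{lem:template}
For every $\varepsilon>0$, there is a template with
\[
    \Lambda := \sum_{ijk}w_{ijk}\Big(1-\frac kN\Big)>\frac\gamma2-\varepsilon
    \qquad\text{and}\qquad
    \max_F w(F)<\frac12+\varepsilon \enspace .
\]
\end{lemma}

\begin{proof}
Take $N$ large, and take $n$ and $\lambda$ from Lemma~\ref{lem:pairs}.
Set $w_{ijk} = \lambda_{ij}(W(k)-W(k-1))$ for $k<N$, and $w_{ijN} = -2$.
As $W$ first increases and then decreases, the signs are as required if $k_0$ is a maximizer of $W$ on $\{0,\dots,N-1\}$.
Summation by parts gives $\Lambda = \frac1N\sum_{k<N}W(k)$.
This tends to $1-(\sin L)/L = \gamma/2$ as $N\to\infty$.

Given $F$, let $D_{ij}$ be the greatest total length of a sequence of steps in $F$ from $i$ to $j$, or $0$ if there is none.
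If some $D_{ij}\geq N$, then $w(F)\leq W(k_0)-2\leq0$.
Otherwise, $D$ is superadditive, and $w(F)\leq\sum_{i<j}\lambda_{ij}W(D_{ij})<\frac12+\varepsilon$.
Both claimed inequalities are strict, so the weights can be replaced by nearby rationals of the same signs.
\end{proof}

\subsection{From path problems to preordering}
\label{sec:embedding}

Fix a finite partially ordered set $U$, and call the elements of $E = \{ab \in U^2\mid a<b\}$ \emph{arcs}.
An arc $ab$ is \emph{nested} in $a'b'$ if $a'\leq a$ and $b\leq b'$.

\begin{definition}
A \emph{path problem} over $U$ consists of a finite set $\Omega$ of labels and a list of \emph{terms}.
A term specifies an arc $uu' \in E$, a set $T\subseteq E$, a label $\omega_e \in \Omega$ for each $e \in T$, and a rational weight $\beta$.
It is of one of two kinds:
\begin{itemize}
    \item A \emph{reward} has $\beta\geq0$ and $T = \{uu'\}$.
    \item A \emph{penalty} has $\beta\leq0$ and $uu'\notin T$, and no arc of $T$ is nested in another.
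\end{itemize}
For $y \in [0,1]^{E\times\Omega}$, give each $e \in T$ the length $1-y_e(\omega_e)$, and let $d \in [0,\infty]$ be the distance from $u$ to $u'$ in $T$.
The term contributes $\beta(1-d)_+$, and $\val(y)$ is the sum of all contributions.
\end{definition}

For binary $y$, a term thus contributes $\beta$ if its \emph{selected} arcs, those with $y_e(\omega_e) = 1$, contain a path from $u$ to $u'$.
Otherwise, it contributes $0$.

We encode labels as inner products over a prime field $\F_q$.
For $\omega \in \F_q$, let $\E_\omega$ denote the average over all $(s,t) \in \F_q^4\times\F_q^4$ with $\langle s,t\rangle = \omega$.
A \emph{product function} is a function $H(s,t) = H_1(s)H_2(t)$ where $H_1$ and $H_2$ take values in $[0,1]$.

\begin{lemma}\label{lem:transfer}
Let $\eta>0$, and let $q$ be sufficiently large in terms of $\eta$.
For every $\omega \in \F_q$ and every $F\colon\F_q^4\times\F_q^4\to[0,1]$, there is $G\colon\F_q^4\times\F_q^4\to[0,1]$ such that all product functions $H$ satisfy
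\[
    |\E_\omega[H]-\E_0[H]|\leq\eta
    \qquad\text{and}\qquad
    |\E_\omega[FH]-\E_0[GH]|\leq\eta \enspace .
\]
\end{lemma}

\begin{proof}
For a non-trivial additive character $\chi$, the matrix $\chi(\langle s,t\rangle)$ has operator norm $q^2$.
So the uniform average of $\chi(\langle s,t\rangle)H(s,t)$ is at most $q^{-2}$ in absolute value.
Expanding the indicator of $\langle s,t\rangle = \omega$ in characters shows that $\E_\omega[H]$ is within $2/(q-1)$ of the uniform average of $H$.
Therefore, $|\E_\omega[H]-\E_0[H]|\leq4/(q-1)$.

Start with the trivial partition of each copy of $\F_q^4$.
Let $G$ be the conditional expectation of $F$ under $\E_\omega$ with respect to the product partition, with $G = 0$ on null cells.
While some product set $Z$ has $|\E_\omega[(F-G)1_Z]|>\eta/2$, refine the two partitions by the sides of $Z$ and update $G$.
Each round increases $\E_\omega[G^2]\leq1$ by more than $\eta^2/4$, so the process stops with at most $4^{4/\eta^2}$ cells.
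Product functions are convex combinations of indicators of product sets, so $|\E_\omega[(F-G)H]|\leq\eta/2$.
Applying the first paragraph to each cell gives $|\E_\omega[GH]-\E_0[GH]|\leq4^{4/\eta^2}\cdot4/(q-1)\leq\eta/2$.
\end{proof}

\begin{lemma}\label{lem:embedding}
Fix $U$ and $\delta>0$.
From a path problem over $U$, one can construct in polynomial time an instance $c$ of the preordering problem with the following properties.
\begin{enumerate}
    \item[(i)] For every $y$, the LP has a feasible point of value at least $\val(y)$. If $y$ is binary, this point is a partial order.
    \item[(ii)] Some binary $y$ satisfies $\OPT(c)\leq\val(y)+\delta\sum|\beta|$, where the sum is over all terms.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Construction.}
Let $\eta = \delta/(|E|\,3^{|E|})$.
Choose a prime $q = O(|\Omega|)$ that exceeds $|\Omega|$ and is large enough for Lemma~\ref{lem:transfer}.
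Identify $\Omega$ with a subset of $\F_q\setminus\{0\}$.
A \emph{state} is a family $\sigma = (s_e,t_e)_{e \in E}$ of vectors in $\F_q^4$.
For $v \in U$, let
\[
    v(\sigma) = \big(v,\;(s_{ab})_{a\geq v},\;(t_{ab})_{b\leq v}\big) \enspace .
\]
Let $V$ be the set of these objects, so that $|V|\leq|U|\,q^{8|E|}$.
For a term, let $\Sigma$ be the set of states with $\langle s_e,t_e\rangle = \omega_e$ for $e \in T$ and $\langle s_e,t_e\rangle = 0$ for $e\notin T$.
Starting from $c = 0$, for each term and each $\sigma \in \Sigma$, add $\beta/|\Sigma|$ to the value of the pair $(u(\sigma),u'(\sigma))$.

\textit{Property (i).}
For $e = ab \in E$, the pair $(a(\sigma),b(\sigma))$ determines $s_e$ and $t_e$.
If $\omega = \langle s_e,t_e\rangle$ lies in $\Omega$, call this pair a \emph{link} of length $1-y_e(\omega)$.
Let $\operatorname{dist}$ be the distance in the digraph of links.
Then $x = (1-\operatorname{dist})_+$ satisfies \eqref{eq:box} and \eqref{eq:triangle}.
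The digraph is acyclic, so $x$ is a partial order if $y$ is binary.
Each reward contributes at least as much to the value of $x$ as to $\val(y)$.

Consider a penalty, a state $\sigma \in \Sigma$, and a path of links from $u(\sigma)$ to $u'(\sigma)$.
The $s$-vectors of the head of a link are among those of its tail.
The $t$-vectors of the tail are among those of the head.
By induction from both ends, every node of the path is of the form $v(\sigma)$ for this same $\sigma$.
As $0\notin\Omega$, the path projects to a path from $u$ to $u'$ in $T$ of the same length.
Hence, $\operatorname{dist}(u(\sigma),u'(\sigma))\geq d$.
Since $\beta\leq0$, the penalty also contributes at least as much to the value of $x$ as to $\val(y)$.

\textit{Property (ii).}
Let $\lesssim$ be an optimal preorder.
For $e = ab$, let $F_e(\sigma)$ be the indicator of $a(\sigma)\lesssim b(\sigma)$.
For a term, let $\Phi$ be the multilinear polynomial that indicates, on $\{0,1\}^T$, whether a subset of $T$ contains a path from $u$ to $u'$.
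The absolute values of its coefficients sum to at most $3^{|T|}$.
By transitivity and the sign of the penalties,
\begin{equation}\label{eq:transitivity}
    \OPT(c)\leq\sum_{\text{terms}}\beta\;\E_{\sigma \in \Sigma}\,\Phi\big((F_e(\sigma))_{e \in T}\big) \enspace .
\end{equation}

Fix a rule $(\omega,F)\mapsto G$ as in Lemma~\ref{lem:transfer}.
Apply it to $F_e$ as a function of $(s_e,t_e)$, for each fixed value of the other vectors.
This defines functions $G_{e,\omega}(\sigma)$.
If $e' = a'b'$, then $F_{e'}$ and $G_{e',\omega}$ depend on $s_{ab}$ only if $a\geq a'$, and on $t_{ab}$ only if $b\leq b'$.
Consequently, for distinct $e,e' \in T$, they depend on at most one of $s_e$ and $t_e$.

Fix a term and a monomial of $\Phi$.
For each $e \in T$ in turn, change the condition $\langle s_e,t_e\rangle = \omega_e$ to $\langle s_e,t_e\rangle = 0$, and replace the factor $F_e$, if present, by $G_{e,\omega_e}$.
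Once all other vectors are fixed, the other factors form a product function of $(s_e,t_e)$.
By Lemma~\ref{lem:transfer}, each change moves the expectation of the monomial by at most $\eta$.
Let $\Sigma_0$ be the set of states in which all inner products $\langle s_e,t_e\rangle$ vanish.
Then \eqref{eq:transitivity} gives
\[
    \OPT(c)\leq\E_{\sigma \in \Sigma_0}\sum_{\text{terms}}\beta\;\Phi\big((G_{e,\omega_e}(\sigma))_{e \in T}\big)+\delta\sum|\beta| \enspace .
\]
Draw $\sigma \in \Sigma_0$ uniformly, and then set $y_e(\omega) = 1$ with probability $G_{e,\omega}(\sigma)$, independently for all $e$ and $\omega$.
By multilinearity, the expectation above equals $\E\val(y)$.
\end{proof}

\subsection{From unique games to path problems}
\label{sec:unique-games}

A \emph{unique game} with alphabet $[R]$ is a bipartite multigraph whose edges $(a,b,\phi)$ consist of a left vertex $a$, a right vertex $b$ and a permutation $\phi$ of $[R]$.
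A map $\alpha$ from the vertices to $[R]$ \emph{satisfies} such an edge if $\phi(\alpha(b)) = \alpha(a)$.
The \emph{value} of the game is the largest fraction of edges that one map satisfies.
The Unique Games Conjecture asserts that, for every $\zeta>0$, there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

For $f\colon\Z_N^R\to[0,1]$ and $r \in [R]$, let $\Inf_r^{\leq d}(f)$ be the sum of $|\hat f(\chi)|^2$ over those $\chi \in \Z_N^R$ that have $\chi_r\neq0$ and at most $d$ non-zero entries.
This \emph{influence} is convex in $f$, and its sum over $r$ is at most $d$.
For $z \in \Z_N^R$ and $S\subseteq[R]$, let $f(z;S)$ be the mean of $f$ over the vectors that agree with $z$ outside $S$.
We need the following form of the ``It Ain't Over Till It's Over'' theorem.

\begin{theorem}[{\citealp[Section~4.3]{moo}}]\label{thm:moo}
For all $N$ and $\delta \in (0,1)$, there are $\delta',\tau>0$ and $d \in \mathbb N$ such that the following holds for all $R$.
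Let $f\colon\Z_N^R\to[0,1]$ satisfy $\E f\geq\delta$ and $\Inf_r^{\leq d}(f)\leq\tau$ for all $r$.
If $z$ is uniform and $S$ contains each coordinate independently with probability $\delta$, then $\Pr[f(z;S)<\delta']\leq\delta$.
\end{theorem}

The constants can be taken independent of $\E f$ because $f$ may be scaled down to mean $\delta$.

\begin{lemma}\label{lem:reduction}
For every $\varepsilon>0$, there is a $\zeta>0$ such that, for every fixed $R$, a unique game can be transformed in polynomial time into an instance $c$ of the preordering problem with the following properties.
\begin{enumerate}
    \item[(i)] $\LP(c)\geq\gamma/2-\varepsilon$.
    \item[(ii)] If the game has value at least $1-\zeta$, some partial order has value at least $\gamma/2-2\varepsilon$.
    \item[(iii)] If the game has value at most $\zeta$, then $\OPT(c)\leq1/2+2\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
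\textit{Parameters.}
Take the template of Lemma~\ref{lem:template}.
Let $\|w\| = \sum|w_{ijk}|$, and let $Q\geq1$ bound the number of routes of any demand.
Choose a rational $\delta \in (0,1)$ with $(n+4)\delta\|w\|\leq\varepsilon$, and take $\delta',\tau,d$ from Theorem~\ref{thm:moo}.
Choose integers $K$ and then $m$ with
\[
    \frac{Q}{K(\delta')^n}\leq\delta
    \qquad\text{and}\qquad
    (KQn)^2\Big(1-\frac1n\Big)^m\leq\delta \enspace .
\]
Let $U$ be the set of subsets of $[nm]$, ordered by inclusion, and let $E$ be its set of arcs.
Finally, choose $\zeta$ with $KQn\zeta\leq\delta$ and $\zeta\leq\delta\tau^2/(4d|E|N)$.

\textit{Construction.}
We define a path problem over $U$ and apply Lemma~\ref{lem:embedding} to it.
The labels are the triples $(k,b,z)$ of a length $k\leq k_0$, a right vertex $b$ and a vector $z \in \Z_N^R$.
For each triple $ijk$ of the template, we describe a random experiment that produces a term.
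Each outcome enters the list with the weight $w_{ijk}$ times its probability, so $\sum|\beta|\leq\|w\|$.

Independently, draw a left vertex $a$ with probability proportional to its degree, a pair $(z,S)$ as in Theorem~\ref{thm:moo}, and a uniformly random chain $v = (v_1\subset\dots\subset v_n)$ in $U$ with $|v_h| = hm$ for all $h$.
To \emph{draw a label of length $k'$ at offset $o$} means the following.
Choose a fresh uniform edge $(a,b,\phi)$ at $a$, and a fresh uniform vector $z'$ that agrees with $z+o\mathbf1$ outside $S$.
Return $(k',b,z'\circ\phi)$, where $(z'\circ\phi)_r = z'_{\phi(r)}$.
\begin{itemize}
    \item If $ijk$ is a step, produce a reward on the arc $v_iv_j$ with a label of length $k$ at offset $0$.
    \item If $ijk$ is a demand, do the following $K$ times, independently, for each of its routes $i_0i_1k_1,\dots,i_{r-1}i_rk_r$.
    Draw a fresh chain $v'$ conditioned on $v'_i = v_i$ and $v'_j = v_j$, and form the path $v'_{i_0},\dots,v'_{i_r}$.
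    For its $h$-th arc, draw a label of length $k_h$ at offset $k_1+\dots+k_{h-1}$.

    If two of these paths have comparable interior nodes, discard the outcome.
    Otherwise, produce a penalty for the arc $v_iv_j$ whose set $T$ is the union of the paths.
\end{itemize}

Two interior nodes of different paths are comparable with probability at most $(1-1/n)^m$.
Indeed, the smaller one has at least $m$ elements outside $v_i$, and the larger one contains a uniformly random part of $v_j\setminus v_i$ of density at most $1-1/n$.
So an outcome is discarded with probability at most $\delta$.

In the other outcomes, the drawn paths are internally disjoint, and they are the only paths from $v_i$ to $v_j$ in $T$.
Every arc of $T$ has an interior endpoint, because routes have at least two steps.
If an arc of another path were nested in it, this endpoint would be comparable to an interior node of that path.
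Thus, we obtain a valid penalty.
Each experiment uses a bounded number of edges of the game, so the list has polynomial size.

\textit{Property (i).}
Set $y_e(k,b,z) = 1-k/N$.
In a penalty for the demand $ijk$, every path from $v_i$ to $v_j$ has length at least $k/N$.
Hence, $\val(y)\geq\Lambda$.

\textit{Property (ii).}
Let $\alpha$ satisfy at least a fraction $1-\zeta$ of the edges.
Identify $\Z_N$ with $\{0,\dots,N-1\}$, and set $y_e(k,b,z) = 1$ if and only if $z_{\alpha(b)}+k<N$.
With probability at least $1-2\delta$, we have $\alpha(a)\notin S$ and all drawn edges are satisfied.
In this event, the arc of a reward for $ijk$ is selected if and only if $z_{\alpha(a)}+k<N$.
In the same event, a path of a penalty for $ijk$ is entirely selected only if $z_{\alpha(a)}+k_1+\dots+k_r<N$, which implies $z_{\alpha(a)}+k<N$.
The inequality $z_{\alpha(a)}+k<N$ has probability $1-k/N$.
Hence, $\val(y)\geq\Lambda-2\delta\|w\|$.

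\textit{Property (iii).}
Let $y$ be binary.
Define $f_{a,e,k}(z)$ as the average of $y_e(k,b,z\circ\phi)$ over the edges $(a,b,\phi)$ at $a$.
Call $a$ \emph{bad} if $\Inf_r^{\leq d}(f_{a,e,k})>\tau$ for some $e,k,r$.

First, we show that $\Pr[a\text{ is bad}]\leq\delta$.
Assign to each bad $a$ such a coordinate $r$.
For each right vertex $b$, list the coordinates that have influence at least $\tau/2$ on some function $y_e(k,b,\cdot)$.
The list has at most $2d|E|N/\tau$ entries.
Assign a random one to $b$, or an arbitrary coordinate if the list is empty.
By convexity, at least a fraction $\tau/2$ of the edges $(a,b,\phi)$ at a bad $a$ have $\phi^{-1}(r)$ in the list of $b$.
So the game has value at least $\Pr[a\text{ is bad}]\cdot\tau^2/(4d|E|N)$, and the claim follows from the choice of $\zeta$.

Next, let $F = F(a,v)$ be the set of steps $ijk$ with $\E f_{a,v_iv_j,k}\geq\delta$.
The arc of the reward for a step $ijk$ is selected with probability at most $\Pr[ijk \in F]+\delta$.

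Now fix a demand $ijk$.
Call one of its routes \emph{open} on a chain $v'$ if, for every $h$,
\[
    f_{a,\,v'_{i_{h-1}}v'_{i_h},\,k_h}\big(z+(k_1+\dots+k_{h-1})\mathbf1;\,S\big)\geq\delta' \enspace .
\]
Suppose that $a$ is not bad and that $F$ contains a route for the demand.
By Theorem~\ref{thm:moo} and a union bound, this route is open on $v$ with probability at least $1-n\delta$ over $(z,S)$.

Condition on $a,z,S,v_i,v_j$.
Then $v$ and the fresh chains are independent and identically distributed.
Let $p$ be the conditional probability that a given route is open on $v$.
Each of its $K$ paths is entirely selected with probability at least $p(\delta')^n$, independently of the others and of $v$.
So the probability that the route is open on $v$ while none of its paths is entirely selected is at most
\[
    p\,\big(1-p(\delta')^n\big)^K\leq\frac1{K(\delta')^n} \enspace .
\]
Summed over all routes, this is at most $\delta$.
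Accounting also for bad vertices and discarded outcomes, the penalty is incurred with probability at least $\Pr[ijk\text{ has a route in }F]-(n+3)\delta$.

Altogether, $\val(y)\leq\E\,w(F)+(n+3)\delta\|w\|$.
Lemmas~\ref{lem:template} and~\ref{lem:embedding}(ii) give $\OPT(c)\leq\frac12+\varepsilon+(n+4)\delta\|w\|\leq\frac12+2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
Part (c) follows from properties (ii) and (iii) of Lemma~\ref{lem:reduction}, applied with a sufficiently small $\varepsilon$.
It covers partial ordering because the solution in (ii) is a partial order.

The inequality in (a) is Lemma~\ref{lem:rounding}.
To see that it is tight, take $R\geq1/\zeta$ and the game with two vertices that are joined by one edge for each cyclic shift of $[R]$.
Its value is $1/R$.
By properties (i) and (iii), it yields an instance with $\LP(c)\geq\gamma/2-\varepsilon$ and $\OPT(c)\leq1/2+2\varepsilon$.
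No complexity assumption enters this argument.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Every feasible point of the canonical LP relaxation of the preordering problem, divided by $\gamma = 2.43446\ldots$, is a convex combination of partial orders.
This yields a deterministic $(\gamma+\varepsilon)$-approximation for preordering and for partial ordering.
The constant is optimal for this relaxation.
Assuming the Unique Games Conjecture and $\mathrm{P}\neq\mathrm{NP}$, it is optimal for all polynomial-time algorithms.
Under the same assumptions, no efficiently separable class of valid inequalities lowers the worst-case integrality gap, however useful it is in practice.
We do not know whether a factor below $4$ is achievable in linear time, or what the threshold is for values in $\{-1,1\}$.

\appendix
\section{Appendix}

\subsection{Derandomization of the rounding}
\label{sec:derandomization}

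We prove Theorem~\ref{thm:main}(b).
Fix an integer $N>8$ with $\gamma/(1-8/N)\leq\gamma+\varepsilon$, and let $x$ be an optimal solution to the LP.
For integer heights $h \in \{0,\dots,N\}^V$, replace \eqref{eq:rounding} by
\[
    i\prec j \quad\Longleftrightarrow\quad h_j-h_i\geq N(1-x_{ij})+2 \enspace .
\]
As in Lemma~\ref{lem:rounding}, this is a strict partial order.
For a distribution $\psi$ on $\{0,\dots,N\}$ and $t \in [0,1]$, let $P_\psi(t)$ be the probability that two independent samples satisfy $h'-h\geq N(1-t)+2$.
Let $\Psi$ be the finite set of distributions whose probabilities are multiples of $1/(5N(N+1))$.

Take $\nu$ from Theorem~\ref{thm:heights}, and let $\nu'$ be the image of $\nu$ under $X\mapsto\lfloor NX\rfloor$.
The difference $\lfloor NX'\rfloor-\lfloor NX\rfloor$ deviates from $N(X'-X)$ by less than $1$.
For $t\geq2/N$, this gives
\[
    \frac{t-3/N}{\gamma}\leq\E\,P_{\nu'}(t)\leq\frac{t-1/N}{\gamma} \enspace .
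\]
Round $\nu'$ to some $\psi \in \Psi$ at total variation distance at most $1/(5N)$.
This changes $P_{\nu'}(t)$ by at most $2/(5N)\leq1/(\gamma N)$.
Therefore,
\[
    \frac{t-4/N}{\gamma}\leq\E\,P_\psi(t)\leq\frac t\gamma \enspace .
\]
The same bounds hold for $t<2/N$, where $P_\psi(t) = 0$.
We use the lower bound for positive values and the upper bound for negative values.
It follows that some $\psi \in \Psi$ satisfies
\[
    \sum_{ij \in V_2}c_{ij}P_\psi(x_{ij})\geq\frac{\LP(c)-4B(c)/N}{\gamma}\geq\frac{1-8/N}{\gamma}\LP(c) \enspace .
\]

The algorithm evaluates the left-hand side for all $\psi \in \Psi$ and keeps a maximizer.
It then fixes the heights one node at a time, each time maximizing the conditional expected value of $\prec$.
For one node, this involves $N+1$ candidate heights and the $2(|V|-1)$ pairs that contain the node.
For fixed $N$, the total number of operations is $O(|V|^2)$. \qed

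\subsection{Proof of Lemma~\ref{lem:estimates}}
\label{sec:estimates}

Rounded to six decimals,
\[
    r(t) = -5.063641+4.492025\,t-\frac{t^3}{6},
    \qquad
    \rho(u) = 2.528943+0.557223\,u-\frac\pi2u^2-\frac{u^3}{6} \enspace .
\]
The integrals $S_k = \int_0^\ell u^k\sin u\,du$ are given by $S_0 = 1-\cos\ell$, $S_1 = \sin\ell-\ell\cos\ell$ and
\[
    S_k = -\ell^k\cos\ell+k\ell^{k-1}\sin\ell-k(k-1)S_{k-2} \enspace .
\]
For $k = 0,\dots,6$, their rounded values are
\[
    0.78277,\quad 0.68246,\quad 0.67656,\quad 0.71991,\quad 0.80113,\quad 0.91944,\quad 1.07924 \enspace .
\]
Hence, the moments $M_k = \int_0^\ell u^k\rho(u)\sin u\,du$ satisfy
\[
    M_0<1.178,\qquad 0.838<M_1<0.839,\qquad M_2<0.701,\qquad M_3>0.642 \enspace .
\]

\paragraph{Two integrals of $g$.}
Let $J_c = \int_0^\ell g(u)\cos u\,du$ and $J_s = \int_0^\ell g(u)\sin u\,du$.
On $[0,\ell]$,
\[
    g(u)\cos u = \frac{4\rho(u)\sin u}{\pi+\tan u-u}
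    \qquad\text{and}\qquad
    \frac4{\pi+\tan u-u}\leq\frac4{\pi+u^3/3}\leq1.274-0.107\,u^3 \enspace .
\]
By convexity in $u^3$, the last inequality needs checking only at $u = 0$ and $u = \ell$.
Thus,
\[
    0\leq J_c\leq1.274\,M_0-0.107\,M_3<1.433 \enspace .
\]

Next, write $g(u) = 4u\rho(u)/\big(\pi-(\pi-u)(1-u\cot u)\big)$.
The function $(1-u\cot u)/u^2$ is a power series in $u^2$ with positive coefficients, so it increases on $(0,\ell]$.
So does $u(\pi-u)$.
At $\ell$, their product is less than $0.926$.
Therefore, $0\leq(\pi-u)(1-u\cot u)\leq0.926\,u$.
By convexity and evaluation at $0$ and $\ell$, we have $4/(\pi-0.926\,u)\leq1.274+0.625\,u$.
This yields
\begin{equation}\label{eq:g-bounds}
    \frac4\pi\,u\rho(u)\leq g(u)\leq(1.274+0.625\,u)\,u\rho(u) \enspace ,
\end{equation}
and consequently
\[
    1.06<\frac4\pi M_1\leq J_s\leq1.274\,M_1+0.625\,M_2<1.51 \enspace .
\]
Moreover, $\rho(u)\leq2.53+0.56\,u-1.57\,u^2\leq2.93-u$, and the quadratic $(2.93-u)(1.274+0.625\,u)$ is less than $4$ everywhere.
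So \eqref{eq:g-bounds} also gives $g(u)\leq4u$.

\paragraph{Statement (i).}
We first show that $f_3(t)<t$ on $(0,\pi]$.
For $t \in [\ell,\pi]$, we have $f_3(t) = J_c\sin t-J_s\cos t$.
\begin{itemize}
    \item Let $t = \pi/2+v$ with $0\leq v\leq\pi/2$.
    Then $\cos v\leq1-0.4v^2$, so
    \[
        f_3(t)-t\leq1.433-\frac\pi2+0.51\,v-0.573\,v^2\leq-0.137+0.114<0 \enspace .
    \]
    \item Let $t = \pi/2-v$ with $0\leq v\leq\pi/2-\ell<0.22$.
    Then $f_3(t)\leq1.433-1.06\sin v\leq1.433-v<t-0.137$.
    In particular, $f_3(\ell)<1.22$.
    \item Let $1.22\leq t\leq\ell$.
    As $f_3$ is non-decreasing on $[0,\pi/2]$, we have $f_3(t)\leq f_3(\ell)<t$.
    \item Let $0<t\leq1.22$.
    Then $f_3(t)\leq\int_0^t4u(t-u)\,du = 2t^3/3<t$.
\end{itemize}
Since $f_3'' = g-f_3$ on $(0,\pi)$, we obtain $(r-f_3)''(t) = f_3(t)-t-g(t)<0$.
The function $f_2$ is convex on $[0,\pi]$.
So $C = r-f_3-f_2$ is strictly concave.
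Finally, $C(\pi) = \rho(0)-J_s>0$.

\paragraph{Statement (ii).}
We have $C'(0) = r'(0)+2<6.5$.
By direct integration and \eqref{eq:normalizer},
\begin{align*}
    \int_0^\pi r(t)\sin t\,dt &= 2r(0)+\pi r'(0)-\frac{\pi^3-6\pi}{6}>1.958 \enspace ,\\
    \int_0^\pi f_2(t)\sin t\,dt &= 3(\ell-\sin\ell)<1.128 \enspace ,\\
    \int_0^\pi f_3(t)\sin t\,dt &= 2M_0<2.356 \enspace .
\end{align*}
Thus, $-\int_0^\pi C(t)\sin t\,dt<1.526$.

\paragraph{Statement (iii).}
We bound $\kappa$ from below by $\kappa_0(s) = (4.49-s)^2+(4.49-2s)_+^2$, which is convex and decreasing on $[0,\pi]$.
On $[0,0.75]$, the product in question is at least $2.7\,\kappa_0(0.75)>61$.

On the next two intervals, we bound $2.7+s^3$ and $\kappa_0$ from below by their tangents, at $1$ and at $1.5$, respectively.
The tangents are positive there, and their products are
\begin{align*}
    \big(3.7+3(s-1)\big)\big(18.3802-16.94(s-1)\big) &\qquad\text{on } [0.75,1.25] \enspace ,\\
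    \big(6.075+6.75(s-1.5)\big)\big(11.1602-11.94(s-1.5)\big) &\qquad\text{on } [1.25,1.8] \enspace .
\end{align*}
Both products are concave and exceed $61$ at the ends of their intervals.

On $[1.8,\pi]$, the function $(2.7+s^3)(4.49-s)^2$ is log-concave because $s^3\geq5.4$.
It also exceeds $61$ at both ends. \qed

\end{document}
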